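# A Short Proof of the Doubly Robust Rate under Networked Interference via a Sobolev Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

TNet (Chen et al., 2024) estimates the average dose-response function under networked interference by adding a spline perturbation to a neural outcome model. Its main guarantee is an $L^2$ error of order $n^{-1/3}\sqrt{\log n}+r_1r_2$, where $r_1$ and $r_2$ are the rates of the two nuisance estimators. The published proof inverts a random Gram matrix and works through the spline basis one function at a time. We give a proof with no basis and no matrix. After rescaling, all splines lie in one Sobolev ball whose Rademacher complexity is at most $\sqrt{2/n}$, whatever the number of knots. They can therefore be treated as one more nuisance class, and a single normal equation gives the rate. For splines of dimension $K$ we obtain $K^{-2}+\sqrt{K\log n/n}+r_1r_2$, which implies the original theorem and removes its logarithm.

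## 1 Introduction

In a network, the outcome of a unit can respond to the treatments of its neighbors. A household's risk of infection, for instance, falls when nearby households are vaccinated. Main, spillover and total effects are then contrasts of one function $\psi(t,z)$, the mean outcome under own treatment $t$ and neighborhood exposure $z$.

To estimate $\psi$, Chen et al. (2024) fit an outcome model, a propensity model and a spline perturbation on the same sample. Their Theorem 6.1 shows that the nuisance errors affect the resulting estimator, TNet, only through their product.

The shared sample is what makes the proof long. The perturbation solves a least squares problem whose weights and responses are themselves estimated, so every bound must hold uniformly over the nuisance classes. The published argument obtains this uniformity separately for each basis function and then recombines the bounds through an inverse Gram matrix. Can all splines be handled in one step?

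They can, and we organize the argument around three questions. What should the fitted perturbation be compared with (Section 4)? How can all splines be controlled at once (Section 5)? What rate follows (Section 6)? Our contributions are as follows.

- We prove the TNet theorem from three textbook facts: symmetrization, contraction and the approximation order of splines. The original proof relies on these as well.
- The same argument gives a sharper bound. Its leading term is $n^{-1/3}$ for the original spline dimension and $(\log n/n)^{2/5}$ for a larger one.
- Independence between units enters through one lemma only, so the result extends directly to locally dependent units.

## 2 Related Works

**Targeted regularization** was introduced by Shi et al. (2019), building on van der Laan and Rubin (2006). Nie et al. (2021) extended it to curves. Their Theorem 2 is the closest predecessor of the TNet theorem, whose proof follows theirs and the spline analysis of Huang et al. (2004). We take the idea of a population perturbation from Nie et al. and Chen et al. The product form of its bias is standard in doubly robust estimation (Kennedy et al., 2017). What we replace is the stochastic analysis.

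**Later rate theorems** cover exponential dispersion outcomes (Li et al., 2025), conversion rates (Dan et al., 2026) and balancing weights (Liu et al., 2026). They state the same term $n^{-1/3}\sqrt{\log n}$ for splines of dimension $n^{1/6}$. Another version of the preprint of Li et al. treats perturbations confined to a sup-norm ball, under Gram-matrix bounds (Theorem 4.3 there). Our perturbation is unconstrained, as in TNet.

**The tools of our proof** come from several places. Eggermont and LaRiccia (2006) analyze smoothing splines with a bandwidth-weighted Sobolev norm and its reproducing kernel. The Rademacher bound for kernel balls and the basic calculus of Rademacher complexities are in Bartlett and Mendelson (2002); for products, see also Nie et al. (2021, Lemma 5). Testing a normal equation against the difference between its solution and a good approximant is the argument of Céa (1964). Splitting dependent variables into independent groups follows Janson (2004). For general risk minimization with in-sample nuisances, see L. van der Laan (2026, Section 5.3). We claim none of these devices, only their combination into a short proof of this theorem.

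## 3 Notations, Assumptions, Estimands

Let $W=(X,X_{\mathcal N})$ collect the covariates of a unit and its neighbors. Let $A=(T,Z)$ collect its treatment and exposure, with values in $\mathcal A=\{0,1\}\times[0,1]$. We observe records $(W_i,A_i,Y_i)$, $i\le n$, and $n_t$ of them have $T_i=t$.

We equip $\mathcal A$ with counting measure times Lebesgue measure, written $da$. The norm and inner product of $L^2(da)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A prime denotes $\partial/\partial z$. Like Chen et al., we model the exposure as continuous, and $g(a\mid w)$ is the conditional density of $A$ given $W=w$.

The law of a record is $\mathbb P$ and the empirical measure is $\mathbb P_n$. For a function $f(a,w)$, we write the averages over covariates alone as
$$
\mathbb Mf(a)=\mathbb E f(a,W),\qquad \mathbb M_nf(a)=\frac1n\sum_{i=1}^n f(a,W_i).
$$
Thus $\mathbb Pf=\int\mathbb M(gf)\,da$. Fitted functions are held fixed under $\mathbb P$ and $\mathbb M$. With independent random signs $\tau_i$, put
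$$
\mathrm{Rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\tau_if(A_i,W_i)\Big|,\qquad \|\mathcal F\|_\infty=\sup_{f\in\mathcal F}\|f\|_\infty .
$$
Sums, products and reciprocals of classes are taken elementwise, and suprema are assumed measurable. Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, are nonrandom and independent of $n$.

The propensity and outcome models range over classes $\mathcal Q$ and $\mathcal U$. We make the following assumptions, for some constant $c\ge1$. Section 6 matches them with those of Chen et al.

**Assumption 3.1 (Identification).** Potential outcomes depend on the treatments only through $a\in\mathcal A$. Moreover $Y=Y(A)$, and $Y(a)$ is independent of $A$ given $W$.

Hence $\mu(a,w):=\mathbb E[Y(a)\mid W=w]$ is the regression of $Y$ on $(A,W)$, and the noise $V=Y-\mu(A,W)$ satisfies $\mathbb E[V\mid A,W]=0$.

**Assumption 3.2 (Sampling).** The records are independent with law $\mathbb P$, and $V$ is sub-Gaussian.

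**Assumption 3.3 (Overlap and Smoothness).** Every $f\in\{g,\mu\}\cup\mathcal Q\cup\mathcal U$ satisfies $|f|,|f''|\le c$. Every $f\in\{g\}\cup\mathcal Q$ satisfies $f\ge1/c$.

**Assumption 3.4 (Complexity).** $\mathrm{Rad}_n(\mathcal Q)$ and $\mathrm{Rad}_n(\mathcal U)$ are $O(n^{-1/2})$.

**Assumption 3.5 (Splines).** The space $\mathcal B$ consists of all $b:\mathcal A\to\mathbb R$ such that $b(t,\cdot)$ lies in the $K_t$-dimensional space of splines of fixed degree $d\ge1$ with equally spaced knots. The dimensions $K_0,K_1$ may be random. There is a nonrandom $K=K(n)\ge1$ with $K=o(\sqrt n)$ such that $K/c\le K_0,K_1\le cK$ with probability tending to one.

We work on this last event throughout. The **estimand** is $\psi(a)=\mathbb EY(a)=\mathbb M\mu(a)$. For any data-dependent $\hat g\in\mathcal Q$ and $\hat\mu\in\mathcal U$, the **estimator** is
$$
\hat\psi=\mathbb M_n\Big(\hat\mu+\frac{\hat\epsilon}{\hat g}\Big),\qquad 
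\hat\epsilon\in\arg\min_{\epsilon\in\mathcal B}\ \mathbb P_n\Big(Y-\hat\mu-\frac{\epsilon}{\hat g}\Big)^2. \tag{1}
$$
Every minimizer of the TNet loss satisfies (1), because $\epsilon$ appears in that loss only through this sum of squares.

## 4 What Should the Fitted Perturbation Be Compared With?

In this section we isolate the deterministic part of the argument. Keep $\hat g$ and $\hat\mu$ fixed, and solve the population version of (1) separately at each $a$. The solution and the corrected outcome model are
$$
\check\epsilon=\frac{\mathbb M[\,g(\mu-\hat\mu)/\hat g\,]}{\mathbb M[\,g/\hat g^2\,]},\qquad \check\mu=\hat\mu+\frac{\check\epsilon}{\hat g}.
$$

**Lemma 4.1 (Population Targeting).** *For all $\hat g\in\mathcal Q$ and $\hat\mu\in\mathcal U$:*

1. *$\mathbb P[\,b(\mu-\check\mu)/\hat g\,]=0$ for every $b\in\mathcal B$;*
2. *$\|\mathbb M\check\mu-\psi\|_\infty\lesssim\|\hat g-g\|_\infty\|\hat\mu-\mu\|_\infty$;*
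3. *$\check\epsilon$, $\check\mu$ and their first two derivatives in $z$ are bounded by a constant.*

The definitions give the exact decomposition
$$
\hat\psi-\psi=(\mathbb M\check\mu-\psi)+(\hat\epsilon-\check\epsilon)\,\mathbb M_n(1/\hat g)+(\mathbb M_n-\mathbb M)\check\mu. \tag{2}
$$
Lemma 4.1 bounds the first term. We will bound the other two by testing each against one spline. These test splines depend on the data, so we need estimates that hold for all of $\mathcal B$ simultaneously.

## 5 How to Control All Splines at Once?

In this section we show that rescaled splines have the same complexity property as the nuisance classes.

**Definition 5.1 (Small Class).** A nonrandom class $\mathcal F$, possibly depending on $n$, is *small* if $\|\mathcal F\|_\infty\lesssim1$ and $\mathrm{Rad}_n(\mathcal F)\lesssim n^{-1/2}$.

Consider the functions $h$ on $\mathcal A$ that are absolutely continuous in $z$ with $h'\in L^2$. For each $\lambda\ge1$ they form a Hilbert space under the norm
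$$
\|h\|_{(\lambda)}^2=\lambda\|h\|^2+\lambda^{-1}\|h'\|^2 .
$$
Let $\mathcal H_\lambda$ be its unit ball.

**Lemma 5.2 (Splines Lie in a Small Class).**

1. *Sums, differences, products and unions of two small classes are small. So are a single bounded function and $1/\mathcal Q$.*
2. *For every $\lambda\ge1$, $\|\mathcal H_\lambda\|_\infty\le\sqrt2$ and $\mathrm{Rad}_n(\mathcal H_\lambda)\le\sqrt{2/n}$.*
3. *Every $b\in\mathcal B$ satisfies $\|b\|_{(K)}\lesssim\sqrt K\,\|b\|$.*

Multiplying a small class by an arbitrary spline $b$ therefore costs only the factor $\sqrt K\|b\|$. The next lemma records the consequences we need.

**Lemma 5.3 (Uniform Bounds).** *Let $\mathcal F$ be small. There is $\eta_n=O_p(\sqrt{K\log n/n})$ such that, with probability tending to one, the following hold for all $b\in\mathcal B$ and $f\in\mathcal F$:*
$$
\begin{aligned}
&\text{(a)}\quad |(\mathbb P_n-\mathbb P)(bf)|\le\eta_n\|b\|, &\qquad&\text{(b)}\quad |\mathbb P_n(Vbf)|\le\eta_n\|b\|,\\
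&\text{(c)}\quad |\langle b,(\mathbb M_n-\mathbb M)f\rangle|\le\eta_n\|b\|, &&\text{(d)}\quad \|b\|^2\le2c\,\mathbb P_nb^2 .
\end{aligned}
$$

## 6 Analysis of the Estimator

We can now state the rate. All proofs are in the appendix.

**Theorem 6.1.** *Suppose that Assumptions 3.1–3.5 hold, $\|\hat g-g\|_\infty=O_p(r_1(n))$ and $\|\hat\mu-\mu\|_\infty=O_p(r_2(n))$. Then*
$$
\|\hat\psi-\psi\|=O_p\Big(K^{-2}+\sqrt{\frac{K\log n}{n}}+r_1(n)r_2(n)\Big). \tag{3}
$$
*In particular, if $K_t\asymp n_t^{1/6}$ for $t=0,1$, the error is $O_p(n^{-1/3}+r_1(n)r_2(n))$, and hence*
$$
\|\hat\psi-\psi\|=O_p\Big(n_0^{-1/3}\sqrt{\log n_0}+n_1^{-1/3}\sqrt{\log n_1}+r_1(n)r_2(n)\Big). \tag{4}
$$

**The assumptions.** Equation (4) is Theorem 6.1 of Chen et al. Where their statement is misprinted or silent, we follow their proof.

- The dimension is printed as $n_t^{-1/6}$, while the proof takes $n_t^{1/6}$.
- The proof uses a spline approximation error $O(K_t^{-2})$ for a data-dependent function. This presupposes degree at least one and derivative bounds that are uniform over the classes.
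- The printed condition $\|\mathcal Q\|_\infty\le c$ serves in their Appendix F as a bound on the outcome class, which is what $\mathcal Q$ denotes in Nie et al. We use it in that sense.
- The proof treats the records as independent, through Hoeffding's inequality and Rademacher generalization bounds. Some restriction on dependence is necessary. If $g\equiv1/2$, $\mu\equiv0$, $\mathcal Q=\{g\}$, $\mathcal U=\{\mu\}$ and all units share one Gaussian noise $V$, then $\hat\psi\equiv V$ while $\psi\equiv0$. Appendix G relaxes independence to local dependence.

Two of their hypotheses are not needed. The noise may depend on $(A,W)$, and (3) holds whether or not a nuisance estimator is consistent. We also need no complexity assumption on the sections $w\mapsto f(a,w)$, which Nie et al. impose separately. Lemma 5.3(c) takes its place.

**The rate.** The three terms of (3) are the approximation error, the sampling error and the doubly robust remainder. Both nuisance errors are bounded, so the remainder vanishes as soon as one of them does. For $K=n^{1/6}$ the approximation error dominates the sampling error. The two balance at $K=(n/\log n)^{1/5}$, where both equal $(\log n/n)^{2/5}$.

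**The proof.** The original argument starts from a closed form for the spline coefficients and introduces two auxiliary coefficient vectors. It uses the stability of the B-spline basis and an eigenvalue theorem for its random Gram matrix (Huang et al., 2004, Lemma A.3). It then runs separate bias and variance analyses, each with a union bound over the basis. None of these steps occurs here. They are replaced by parts 2 and 3 of Lemma 5.2 and the single identity (6).

## 7 Conclusion

The doubly robust rate of TNet follows from one observation: rescaled splines form a class of Rademacher complexity $O(n^{-1/2})$, uniformly in their dimension. Once the splines and the nuisance models are placed in the same supremum, the least squares problem can be analyzed without solving it. This shortens the proof and sharpens the bound.

## A Standard Facts

We use the following three results without proof.

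**Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.1). For i.i.d. records $O_i$ and a class of integrable functions $f$,
$$
\mathbb E\sup_f|(\mathbb P_n-\mathbb P)f|\le2\,\mathbb E\sup_f\Big|\frac1n\sum_i\tau_if(O_i)\Big|.
$$

**Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $S\subset\mathbb R^n$ is bounded and each $\phi_i:\mathbb R\to\mathbb R$ is $L$-Lipschitz with $\phi_i(0)=0$, then
$$
\mathbb E\sup_{s\in S}\Big|\sum_i\tau_i\phi_i(s_i)\Big|\le2L\,\mathbb E\sup_{s\in S}\Big|\sum_i\tau_is_i\Big|.
$$

**Spline approximation** (de Boor, 1968). A twice differentiable function $u$ on $[0,1]$ is within $C_d\,\delta^2\|u''\|_\infty$, in the supremum norm, of the splines of degree $d\ge1$ with knot spacing $\delta$. Applied to $t=0$ and $t=1$, this gives for every such $u$ on $\mathcal A$ some $s\in\mathcal B$ with $\|u-s\|_\infty\lesssim K^{-2}\|u''\|_\infty$.

## B Proof of Lemma 4.1

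*Proof.* The definition of $\check\epsilon$ says that
$$
\mathbb M[\,g(\mu-\check\mu)/\hat g\,]=0\quad\text{on }\mathcal A. \tag{5}
$$
Multiplying by $b$ and integrating over $a$ proves part 1.

The denominator of $\check\epsilon$ is at least $c^{-3}$. Hence $\|\check\epsilon\|_\infty\lesssim\|\hat\mu-\mu\|_\infty$, and so $\|\check\mu-\mu\|_\infty\lesssim\|\hat\mu-\mu\|_\infty$. Adding (5) to $\mathbb M\check\mu-\psi=\mathbb M(\check\mu-\mu)$ gives
$$
\mathbb M\check\mu-\psi=\mathbb M[\,(\check\mu-\mu)(\hat g-g)/\hat g\,],
$$
which proves part 2.

By the mean value theorem, $|f|,|f''|\le c$ on $[0,1]$ implies $|f'|\le3c$. Uniform bounds on a function and its first two derivatives are preserved, up to constants, by sums, products, division by functions bounded away from zero, and averaging over $w$. Both $\check\epsilon$ and $\check\mu$ are built from $g,\mu,\hat g,\hat\mu$ by these operations, which proves part 3. ∎

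## C Proof of Lemma 5.2

*Proof.* **Part 1.** A single function has $\mathrm{Rad}_n(\{f\})\le\|f\|_\infty n^{-1/2}$. The complexity of a sum, difference or union is at most the sum of the two complexities. Next let $\phi$ be Lipschitz on a fixed interval containing the values of a small class $\mathcal F$. Extending $\phi$ to $\mathbb R$ and applying contraction to $\phi-\phi(0)$ shows that $\phi\circ\mathcal F$ is small. The choice $\phi(x)=1/x$ on $[1/c,c]$ handles $1/\mathcal Q$. The choice $\phi(x)=x^2$ handles products, since $4f_1f_2=(f_1+f_2)^2-(f_1-f_2)^2$.

**Part 2.** For $z,u\in[0,1]$ we have $h(t,z)^2\le h(t,u)^2+2\|h\|\|h'\|$. Integrating over $u$,
$$
h(t,z)^2\le\|h\|^2+2\|h\|\|h'\|\le2\|h\|_{(\lambda)}^2 .
$$
This is the first claim. By the Riesz theorem, evaluation at $a$ is therefore the inner product with some $k_a$ satisfying $\|k_a\|_{(\lambda)}^2\le2$. Hence
$$
\mathrm{Rad}_n(\mathcal H_\lambda)=\frac1n\,\mathbb E\Big\|\sum_i\tau_ik_{A_i}\Big\|_{(\lambda)}\le\frac1n\Big(\sum_i\mathbb E\|k_{A_i}\|_{(\lambda)}^2\Big)^{1/2}\le\sqrt{2/n}.
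$$

**Part 3.** The polynomials of degree at most $d$ form a finite-dimensional subspace of $L^2[0,1]$, so differentiation is bounded on them. Rescaling to a knot interval $I$, whose length is of order $1/K$, gives $\int_I(b')^2\lesssim K^2\int_Ib^2$. Since $b$ is continuous in $z$, summing over the intervals gives $\|b\|_{(K)}^2\lesssim K\|b\|^2$. ∎

## D Proof of Lemma 5.3

*Proof.* With suprema over $h\in\mathcal H_K$ and $f\in\mathcal F$, put
$$
\begin{aligned}
S_1&=\sup|(\mathbb P_n-\mathbb P)(hf)|, &\qquad S_2&=\sup|\mathbb P_n(Vhf)|,\\
S_3&=\sup|\langle h,(\mathbb M_n-\mathbb M)f\rangle|, & S_4&=\sup|(\mathbb P_n-\mathbb P)h^2|.
\end{aligned}
$$
The classes $\{hf\}$, $\{hf/g\}$ and $\{h^2\}$ are small by Lemma 5.2. Symmetrization gives $\mathbb ES_1+\mathbb ES_4\lesssim n^{-1/2}$.

Given $W_1,\dots,W_n$, the variable $A_i$ has density $g(\cdot\mid W_i)$. Therefore
$$
\langle h,(\mathbb M_n-\mathbb M)f\rangle=\mathbb E\big[(\mathbb P_n-\mathbb P)(hf/g)\,\big|\,W_1,\dots,W_n\big].
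$$
Jensen's inequality and symmetrization give $\mathbb ES_3\lesssim n^{-1/2}$.

For $S_2$, let $R=\mathbb E_\tau\sup|n^{-1}\sum_i\tau_i(hf)(A_i,W_i)|$, where only the signs are averaged. Then $R\lesssim1$ and $\mathbb ER\lesssim n^{-1/2}$. As $V$ is sub-Gaussian, there is $v\asymp\sqrt{\log n}$ with $\mathbb E(|V|-v)_+\le n^{-2}$. Since $\mathbb P(Vhf)=0$, we may symmetrize and then apply contraction, given the data, with $\phi_i(x)=V_ix$:
$$
\mathbb ES_2\le4\,\mathbb E\big[R\max_i|V_i|\big]\lesssim v\,\mathbb ER+\sum_i\mathbb E(|V_i|-v)_+\lesssim\sqrt{\frac{\log n}{n}}.
$$

By part 3 of Lemma 5.2, every $b\in\mathcal B$ equals $C\sqrt K\|b\|\,h$ for some $h\in\mathcal H_K$. So (a)–(c) hold with $\eta_n=C\sqrt K(S_1+S_2+S_3)$. Finally, $\mathbb Pb^2\ge\|b\|^2/c$ gives
$$
\mathbb P_nb^2\ge(1/c-C^2KS_4)\|b\|^2 .
$$
Since $KS_4=O_p(K/\sqrt n)=o_p(1)$, this proves (d). ∎

## E Proof of Theorem 6.1

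*Proof.* By part 3 of Lemma 4.1, $\check\epsilon\in C\mathcal H_1$. Thus $\check\mu$ lies in the nonrandom class $\check{\mathcal U}=\mathcal U+C\mathcal H_1/\mathcal Q$. By Lemma 5.2, the class
$$
\mathcal F=(1/\mathcal Q)\ \cup\ \check{\mathcal U}\ \cup\ \big((\mu-\check{\mathcal U})/\mathcal Q\big)
$$
is small, and it contains $1/\hat g$, $\check\mu$ and $(\mu-\check\mu)/\hat g$. We work on the event of Lemma 5.3 for this class and bound the three terms of (2).

**First term.** It is $O_p(r_1(n)r_2(n))$ by part 2 of Lemma 4.1.

**Second term.** We have $0<\mathbb M_n(1/\hat g)\le c$, and $\|\hat\epsilon-\check\epsilon\|\lesssim\eta_n+K^{-2}$ by Lemma F.1 below.

**Third term.** Let $e=(\mathbb M_n-\mathbb M)\check\mu$, and let $p$ be its orthogonal projection onto $\mathcal B$ in $L^2(da)$. Part 3 of Lemma 4.1 gives $\|e''\|_\infty\lesssim1$, so $\|e-p\|\lesssim K^{-2}$ by spline approximation. By Lemma 5.3(c), $\|p\|^2=\langle p,e\rangle\le\eta_n\|p\|$. Hence $\|e\|\lesssim\eta_n+K^{-2}$.

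Adding the three bounds proves (3).

Now let $K_t\asymp n_t^{1/6}$. Since $\mathbb P(T=t)\ge1/c$, the law of large numbers gives $n/(2c)\le n_t\le n$ with probability tending to one. After enlarging $c$, Assumption 3.5 holds with $K=n^{1/6}$. The first two terms of (3) are then $n^{-1/3}$ and $n^{-5/12}\sqrt{\log n}=o(n^{-1/3})$. Finally, $n^{-1/3}\le n_t^{-1/3}\sqrt{\log n_t}$ whenever $n_t\ge3$, which proves (4). ∎

## F Error of the Fitted Perturbation

**Lemma F.1.** *On the event used in Appendix E, $\|\hat\epsilon-\check\epsilon\|\lesssim\eta_n+K^{-2}$.*

*Proof.* By part 3 of Lemma 4.1 and spline approximation, there is $s\in\mathcal B$ with $\|\check\epsilon-s\|_\infty\lesssim K^{-2}$. Put $b=\hat\epsilon-s\in\mathcal B$ and $N=\{\mathbb P_n(b^2/\hat g^2)\}^{1/2}$. The residual of (1) is
$$
Y-\hat\mu-\frac{\hat\epsilon}{\hat g}=V+(\mu-\check\mu)+\frac{\check\epsilon-s}{\hat g}-\frac b{\hat g}.
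$$
Because $\hat\epsilon$ minimizes over the linear space $\mathcal B$, this residual is orthogonal to $b/\hat g$ under $\mathbb P_n$. Together with part 1 of Lemma 4.1, this gives
$$
N^2=\mathbb P_n\Big[\frac{Vb}{\hat g}\Big]+(\mathbb P_n-\mathbb P)\Big[b\,\frac{\mu-\check\mu}{\hat g}\Big]+\mathbb P_n\Big[\frac b{\hat g}\cdot\frac{\check\epsilon-s}{\hat g}\Big]. \tag{6}
$$
Apply Lemma 5.3(b) to the first term, Lemma 5.3(a) to the second and Cauchy–Schwarz to the third:
$$
N^2\le2\eta_n\|b\|+CK^{-2}N .
$$
By Lemma 5.3(d) and $\hat g\le c$, we have $\|b\|^2\le2c^3N^2$. Therefore $\|b\|\lesssim N\lesssim\eta_n+K^{-2}$. The claim follows from $\hat\epsilon-\check\epsilon=b+(s-\check\epsilon)$. ∎

## G Additional Result for Dependent Units

This appendix is not needed for Theorem 6.1.

**Theorem G.1.** *Keep the assumptions of Theorem 6.1, but replace independence by the following. Each record has law $\mathbb P$, and the units split into $\chi$ nonrandom groups, within each of which the records are mutually independent. Suppose that $K=o(\sqrt{n/\chi})$. Suppose also that $\mathrm{Rad}_m(\mathcal Q)+\mathrm{Rad}_m(\mathcal U)\lesssim m^{-1/2}$ for i.i.d. samples of every size $m\le n$, which is Assumption 3.4 when the classes are fixed. Then*
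$$
\|\hat\psi-\psi\|=O_p\Big(K^{-2}+\sqrt{\frac{\chi K\log n}{n}}+r_1(n)r_2(n)\Big).
$$

*Proof.* The proof of (3) used independence only to bound $\mathbb ES_1,\dots,\mathbb ES_4$. Let the groups have sizes $m_1,\dots,m_\chi$. Each of $S_1,\dots,S_4$ is at most the average of the corresponding suprema within the groups, with weights $m_j/n$. Apply Appendix D to each group, with the same $K$ and $v$. The factor $n^{-1/2}$ in the four bounds becomes
$$
\sum_j\frac{m_j}{n}\,m_j^{-1/2}\le\sqrt{\chi/n}.
$$
So Lemma 5.3 holds with $\eta_n=O_p(\sqrt{\chi K\log n/n})$, and the rest of the proof of (3) is unchanged. ∎

If the records have a dependency graph of maximum degree $D$, greedy coloring provides such groups with $\chi\le D+1$.
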